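# THE EXACT COST OF THE PROJECTION STEP IN SEMIPARAMETRIC REGRESSION: A LIMIT THEORY FOR LIPSCHITZ LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu (2017) showed that a least squares first step with error $t_n$ adds at most a multiple of $t_n^2$ to the error of a two-step Lasso in the partially linear model. We determine this term exactly in her leading example, Lipschitz regression, where $t_n\asymp n^{-1/3}$. To do so we derive the limit distribution of the Lipschitz least squares estimator. It is a new cube-root law, whose distribution function we express through the escape probability of a planar diffusion. The two-step estimator differs from its oracle version by $n^{-2/3}(\delta^*+o_P(1))$ for an explicit nonrandom vector $\delta^*$, and one refitting step cancels this term. The size of $\delta^*$ is governed by the $l_2$-norm of the coefficients, although the larger $l_1$-factor in Zhu's bound is attained in the worst case. The same law describes the estimated selection bias function in a high-dimensional sample selection model.

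*Key words and phrases.* Cube-root asymptotics, Lasso, Lipschitz regression, partially linear models, sample selection.

## 1. Introduction

A standard way to estimate the partially linear model

$$Y_i=X_i\beta^*+g(\gamma_i)+\eta_i,\qquad \mathbb E[\eta_i\mid X_i,\gamma_i]=0,\tag{1}$$

with $\beta^*\in\mathbb R^p$ and scalar $\gamma_i$, is to regress every variable on $\gamma_i$ and then work with the residuals [Robinson (1988)]. Zhu (2017) allows $p>n$. She computes the residuals by $p+1$ separate constrained least squares fits and passes them to the Lasso. If the function class has critical radius $t_n$ and $\beta^*$ has $k$ nonzero entries, the first step contributes

$$\sqrt k\,(|\beta^*|_1\vee1)\,t_n^2\tag{2}$$

to her $l_2$-bound. Her worked example is the Lipschitz class.

When one linear smoother is applied to all variables, $\beta^*$ cancels from the score. Constrained fits are nonlinear, so this cancellation fails. What, then, is the quantity that (2) bounds? Is it a real bias, in which direction does it point, and does it grow with $|\beta^*|_1$?

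An answer requires the joint distribution of several Lipschitz fits with correlated errors. We know of no limit distribution for even one such fit. Its global rate is classical [van de Geer (2000)], and Schmidt-Hieber and Zamolodtchikov (2024) obtain local rates. Two recent preprints study its sup-norm rate [arXiv:2612.09358] and the orders of its risk and bias in several dimensions [arXiv:2612.35456]. By comparison, limit laws have long been available for monotone and convex least squares [Brunk (1970); Groeneboom (1989); Groeneboom, Jongbloed and Wellner (2001)].

For model (1), Linton (1995) gives second-order expansions with linear smoothers. Müller and van de Geer (2015) and Yu, Levine and Cheng (2019) give rates for jointly penalized estimators. Gu et al. (2026) determine minimax orders for black-box first steps. None of these identifies the remainder of a constrained fit.

This paper makes three contributions. First, we find the pointwise limit law, the exact risk and the exact amount of overfitting of Lipschitz least squares. The results cover every Lipschitz regression function, with no further smoothness and no margin from the constraint. Second, we compute the $t_n^2$ term of the two-step Lasso and determine its dependence on $\beta^*$, both for fixed regression functions and in the worst case. Third, we show that one refit improves $t_n^2$ to $o_P(t_n^2)$. Small remainders can also be obtained by undersmoothing a linear method [Donald and Newey (1994)]. The refit needs no undersmoothing or sample splitting.

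Section 2 defines the estimators and Section 3 the limit process. Section 4 treats the partially linear model and Section 5 the sample selection model. Section 6 lists open problems. Appendix A proves the main results from the lemmas in Appendix S.

*Notation.* Write $\langle u,w\rangle_n=n^{-1}\sum_iu_iw_i$ and $|u|_n^2=\langle u,u\rangle_n$, identifying a function with its values at the design points. Vector norms are $|\cdot|_q$. The spectral norm is $\|\cdot\|_2$ and the maximum absolute row sum is $\|\cdot\|_\infty$. The number of design points in an interval $I$ is $N(I)$. Weak convergence is denoted by $\Rightarrow$, and $h=n^{-1/3}$ throughout.

## 2. Estimation procedures

*First-step estimation.* For $y\in\mathbb R^n$, let $\Pi_Ly$ minimize $|y-\varphi|_n$ over $L$-Lipschitz functions $\varphi$. We take it linear between neighboring design points and constant outside their range.

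Put $m_j(x)=\mathbb E[X_{ij}\mid\gamma_i=x]$ and $v_{ij}=X_{ij}-m_j(\gamma_i)$, and let

$$\hat m_j=\Pi_{L_j}(X_{ij})_{i\le n},\qquad e_j=\hat m_j-m_j,\qquad \hat v_j=v_j-e_j .$$

The index $j=0$ denotes the same objects for the response $Y$. The index $j=g$ denotes them for the unobserved response $Y-X\beta^*$, so that $m_g=g$ and $v_g=\eta$. Write $v=(v_1,\dots,v_p)$ and $\hat v=(\hat v_1,\dots,\hat v_p)$. Then $v_0=v\beta^*+\eta$.

*Second-step estimation.* Let $\mathrm{Lasso}(u,w)$ minimize $\frac12|u-w\beta|_n^2+\lambda|\beta|_1$. Zhu's estimator, with unit penalty weights, and its oracle version are

$$\hat\beta=\mathrm{Lasso}(\hat v_0,\hat v),\qquad \beta^\circ=\mathrm{Lasso}(v_0,v).$$

*The nonparametric component and the refit.* Zhu estimates $g$ by $\hat g=\Pi_{L_g}(Y-X\hat\beta)$. We use this fit to update the coefficients:

$$\tilde\beta=\mathrm{Lasso}\big(\hat v\hat\beta+Y-X\hat\beta-\hat g,\ \hat v\big).$$

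This is one step along the orthogonal score $(X-m)(Y-X\beta-g)$ used by Chernozhukov et al. (2018).

## 3. Preliminaries: the limit process

Fix $a,b>0$, and let $B$ be a continuous function on $\mathbb R$ with $B(0)=0$.

**DEFINITION 1.** A pair of functions $(Z,Q)$ is a *solution* for $(a,b,B)$ if $Z$ is Lipschitz and

$$Q(t)=Q(0)+\int_0^tZ(u)\,du-B(t),\tag{3}$$

$$-a\le Z'\le b,\qquad Z'=b\ \text{ on }\{Q>0\},\qquad Z'=-a\ \text{ on }\{Q<0\}\quad\text{a.e.}\tag{4}$$

It is *tempered* if $Z(t)=o(|t|^{1/2})$ as $|t|\to\infty$.

In the application, $Z$ is the rescaled estimation error and $-Q$ is the cumulative residual. To describe the law of $Z$, consider the forward equation

$$dQ=Z\,dt-dB,\qquad dZ=\big(b\,1\{Q>0\}-a\,1\{Q<0\}\big)dt,\qquad t\ge0,\tag{5}$$

where $B$ is a standard Brownian motion. By Lemma S.5, it has a unique solution from each starting point, and $Q$ escapes to $+\infty$ or $-\infty$. Define

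$$H(z,q)=\mathbb P\big(Q(t)\to+\infty\mid Z(0)=z,\ Q(0)=q\big).$$

**THEOREM 3.1.** *Let $B$ be a standard two-sided Brownian motion. Almost surely there is exactly one tempered solution. It is a stationary process and a measurable function of $B$. The variable $Z_{a,b}:=Z(0)$ has a continuous symmetric distribution, given by*

$$\mathbb P(Z_{a,b}\le z)=\int_{\mathbb R}H(z,q)\,H(-z,dq).\tag{6}$$

*Moreover,*

$$\log\mathbb P(Z_{a,b}>z)\sim-\Big(\frac1a+\frac1b\Big)\frac{z^3}{6}\qquad(z\to\infty).\tag{7}$$

Let $\kappa(a,b)=\mathbb EZ_{a,b}^2$. When $ab=0$, set $Z\equiv0$ and $\kappa=0$. Integrals of Lipschitz functions against $dB$ are defined by integration by parts.

**THEOREM 3.2.** *On $(0,\infty)^2$, the function $\kappa$ is positive, symmetric, nondecreasing, concave and homogeneous of degree $2/3$. It satisfies $\kappa(1,1)\le(8\pi)^{-1/3}$ and*

$$\mathbb E\int_0^1Z\,dB=2\kappa(a,b).\tag{8}$$

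**REMARK.** The law of $Z_{1,1}$ is not a rescaling of Chernoff's law, the limit in monotone regression. Chernoff's law has log-tail $-\frac23z^3$ [Groeneboom (1989)] and variance about $0.2636$ [Groeneboom and Wellner (2001)]. Matching (7) would require the scale $2^{1/3}$, and hence a variance above $0.41$. However, $(8\pi)^{-1/3}<0.35$.

## 4. Exact limits for the partially linear model

**ASSUMPTION 4.1.** The data are i.i.d., and $\gamma_i$ has a continuous positive density $f$ on $[0,1]$. For $j,l\in\{g,0,\dots,p\}$:

(i) $m_j$ is $L_j$-Lipschitz, with $0<L_j\le\bar L$;

(ii) given $\gamma_i$, the variable $v_{ij}$ is sub-Gaussian with parameter at most $\bar\sigma$;

(iii) $\Sigma_{jl}=\mathbb E[v_{ij}v_{il}\mid\gamma_i]$ does not depend on $\gamma_i$, and $\Sigma_{jj}>0$.

The support of $\beta^*$ lies in a finite set $J$ with $\Sigma_{JJ}$ positive definite. The set $J$, the vector $\beta_J^*$, the law of $(Y_i,X_{iJ},\gamma_i)$, and the constants $\bar L$, $\bar\sigma$ and $L_j$ for $j\in J\cup\{0,g\}$ do not depend on $n$.

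Let $(B_j)_{j\in J\cup\{0,g\}}$ be a two-sided Brownian motion with covariance $\Sigma$. For almost every $x$, let $Z_{j,x}$ be the tempered solution for

$$\big(L_j+m_j'(x),\ L_j-m_j'(x),\ B_j\big).$$

Define

$$R_{jl}=\int_0^1f(x)^{1/3}\,\mathbb E[Z_{j,x}(0)Z_{l,x}(0)]\,dx,\qquad r_j=\frac{R_{jj}}{\Sigma_{jj}}.$$

Brownian scaling gives

$$R_{jj}=\Sigma_{jj}^{2/3}\int_0^1f^{1/3}\,\kappa(L_j+m_j',\,L_j-m_j')\,dx.\tag{9}$$

If $\Sigma_{jl}=0$, the two processes are independent and centered, so $R_{jl}=0$.

**THEOREM 4.1.** *Let Assumption 4.1 hold and let $j,l\in J\cup\{0,g\}$.*

(a) *At every $x\in(0,1)$ where $m_j$ is differentiable,*

$$n^{1/3}\{\hat m_j(x)-m_j(x)\}\Rightarrow\Big(\frac{\Sigma_{jj}}{f(x)}\Big)^{1/3}Z_{L_j+m_j'(x),\,L_j-m_j'(x)}.$$

(b) *In probability,*

$$n^{2/3}\langle e_j,e_l\rangle_n\to R_{jl},\qquad n^{2/3}\langle v_j,e_l\rangle_n\to2\Sigma_{jl}r_l .$$

**REMARK.** The overfitting term $\langle v_j,e_j\rangle_n$ is asymptotically twice the loss. Hence $n^{2/3}(|\hat v_j|_n^2-|v_j|_n^2)\to-3R_{jj}$. This parallels the variance correction of Meyer and Woodroofe (2000) for monotone regression.

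By concavity and symmetry of $\kappa$, the risk (9) is largest at constant regression functions. Subtracting a linear function shows that the theorem also covers Lipschitz isotonic regression, with $(a,b)=(m_j',L_j-m_j')$.

**ASSUMPTION 4.2.** One of the following holds.

(i) $J=\{1,\dots,p\}$ and $\lambda=0$.

(ii) $J$ is the support of $\beta^*$, and $p\ge2$ may grow with $n$. Moreover, $\|\Sigma_{J^cJ}\Sigma_{JJ}^{-1}\|_\infty\le1-\phi$ for a fixed $\phi>0$, $\sqrt{\log p/n}=o(\lambda)$, and $\lambda=o(n^{-1/3})$.

Case (ii) uses the incoherence condition in Zhu's Assumption 5.3, and it permits $\log p=o(n^{1/3})$.

**THEOREM 4.2.** *Under Assumptions 4.1 and 4.2, the estimators $\hat\beta$, $\beta^\circ$ and $\tilde\beta$ vanish outside $J$ with probability tending to one. In probability,*

$$n^{2/3}(\hat\beta-\beta^\circ)_J\to\delta^*:=\Sigma_{JJ}^{-1}(R_{J0}-R_{JJ}\beta_J^*)+2\big((r_j-r_0)\beta_j^*\big)_{j\in J},\tag{10}$$

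*whereas*

$$n^{2/3}(\tilde\beta-\beta^\circ)_J\to0.\tag{11}$$

**REMARK.** The bias can point in either direction. Take $p=1$. If $|m_0'|=L_0$ almost everywhere, then $\delta^*=r_1\beta^*$, and the coefficient is inflated. If instead $|m_1'|=L_1$ almost everywhere, then $\delta^*=-2r_0\beta^*$, and it is shrunk. Relative to the standard error, a nonzero bias decays only as $n^{-1/6}$.

The limit $\delta^*$ has no dependence on the sparsity level of the kind seen in (2).

**COROLLARY 4.1.** *Suppose that the eigenvalues of $\Sigma_{JJ}$ lie in $[1/K,K]$ and that $\Sigma_{gg}\vee\bar L\le K$. Put $A=2\operatorname{diag}(r_j)_{j\in J}-\Sigma_{JJ}^{-1}R_{JJ}$. For a constant $C_K$ depending only on $K$,*

$$\|A\|_2\le C_K,\qquad|\delta^*-A\beta_J^*|_2\le C_K\big(1+|\beta^*|_2^{2/3}\big).$$

*If $\Sigma_{JJ}$ is diagonal, then $A=\operatorname{diag}(r_j)_{j\in J}$.*

Thus $|\delta^*|_2$ is at most of order $1+|\beta^*|_2$, and linear growth in $|\beta^*|_2$ does occur. Uniformly over the Lipschitz class, however, (2) is sharp for $\hat\beta$.

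**THEOREM 4.3.** *Let $p=k$, $\lambda=0$, $\beta^*=(1,\dots,1)$ and $L_0=\dots=L_k=1$. Let $\gamma_i$ be uniform on $[0,1]$, and let $v_{i1},\dots,v_{ik},\eta_i$ be standard normal, all independent. There are a universal $c>0$ and $1$-Lipschitz functions $\mu_n$ with the following property. If $m_1=\dots=m_k=\mu_n$, $m_0=0$ and $k\ge1/c$, then*

$$\liminf_{n\to\infty}\mathbb P\big(|\hat\beta-\beta^\circ|_2\ge c\sqrt k\,|\beta^*|_1n^{-2/3}\big)\ge c .$$

Here $g=-k\mu_n$. As in Zhu's Theorem 4.1, the class constraint is placed on $m_0,\dots,m_p$.

## 5. The semiparametric sample selection model

Suppose that $Y_i=X_i\beta^*+\epsilon_{2i}$ is observed only when $Y_{1i}=1\{W_i\theta^*+\epsilon_{1i}>0\}$ equals one, and that

$$\mathbb E[\epsilon_{2i}\mid W_i,X_i,Y_{1i}=1]=g(W_i\theta^*).$$

The $n$ selected units then follow (1) with $\gamma_i=W_i\theta^*$. Let $\hat\theta$ be computed from the pairs $(W_i,Y_{1i})$, and let $\hat\beta$ be any estimator. Let $\hat g=\Pi_L(Y-X\hat\beta)$, computed at the design points $\hat\gamma_i=W_i\hat\theta$. Zhu's Theorem 5.3 bounds the average error of $\hat g$. We obtain its pointwise distribution.

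**ASSUMPTION 5.1.** The data are i.i.d., and the probability of selection is bounded away from zero. Given selection, $\gamma_i$ has density $f$. Given $(W_i,X_i)$ and selection, $\eta_i$ is sub-Gaussian with bounded parameter and has variance $\sigma^2(\gamma_i)$. The functions $f,\sigma,g$ are fixed, while the dimensions of $X_i$ and $W_i$ may grow. At the point $x$, both $f$ and $\sigma$ are continuous and positive, and the $L$-Lipschitz function $g$ is differentiable.

**THEOREM 5.1.** *Let Assumption 5.1 hold and suppose that, over the selected units,*

$$\max_i|W_i(\hat\theta-\theta^*)|+\max_i|X_i(\hat\beta-\beta^*)|=o_P(n^{-1/3}).\tag{12}$$

*Then*

$$n^{1/3}\{\hat g(x)-g(x)\}\Rightarrow\Big(\frac{\sigma^2(x)}{f(x)}\Big)^{1/3}Z_{L+g'(x),\,L-g'(x)}.$$

**REMARK.** With bounded covariates, (12) holds whenever both $l_1$-errors are $o_P(n^{-1/3})$. All three estimators may be computed from the same sample.

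## 6. Future work

Our limits hold for a fixed active set. Theorem 4.3 shows that the dimension-free bound of Corollary 4.1 has no counterpart uniform over the Lipschitz class, but further smoothness might permit a growing active set. We have not determined the order of the remainder in (11). Nor have we found closed forms for $H$ or $\kappa$, comparable to the Airy function formulas for Chernoff's law.

## APPENDIX A: PROOFS OF THE MAIN RESULTS

Put $V(q)=bq_++aq_-$. Condition (4) says that $Z'\in\partial V(Q)$. In particular, $QZ'=V(Q)$ almost everywhere.

We also use a scaling rule. If $(Z,Q)$ is a solution for $(a,b,B)$ and $\alpha,\vartheta>0$, then

$$\big(\alpha Z(\cdot/\vartheta),\ \alpha\vartheta Q(\cdot/\vartheta)\big)\ \text{ is a solution for }\ \big(\alpha a/\vartheta,\ \alpha b/\vartheta,\ \alpha\vartheta B(\cdot/\vartheta)\big).\tag{13}$$

Taking $\alpha=\vartheta$ shows that multiplying the noise covariance by $\tau$ multiplies $Z(0)$ by $\tau^{1/3}$ in law. This holds jointly for correlated Brownian motions.

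### A.1. Proof of Theorem 3.1

*Existence and uniqueness.* Consider the reference experiment with

$$\gamma_i=i/n-1/2,\qquad m(x)=(a-b)x/2,\qquad L=(a+b)/2$$

and standard normal errors. Lemma S.4 at $x=0$ yields a tempered solution. Lemma S.3 gives uniqueness and measurability. By uniqueness the solution commutes with time shifts, so it is stationary.

Passing to the limit in Lemma S.2 gives, for $s,\ell>0$,

$$\mathbb P\big(Z>s\text{ on }[t-\ell,t+\ell]\big)\le2e^{-\ell s^2/2},\tag{14}$$

and likewise for $-Z$.

*The distribution function.* The argument is an analogue of the switch relation for monotone estimators [Groeneboom (1985)]. Let $Q^+_{z,q}$ be the maximal forward solution from Lemma S.5, and put

$$\Theta(z)=\inf\{q:Q^+_{z,q}(t)\to+\infty\}.$$

By that lemma, $\Theta(z)$ has the continuous distribution function $H(z,\cdot)$.

Let $(Z,Q)$ be the tempered solution, and suppose $z>Z(0)$ and $q>Q(0)$. The difference $w=Q^+_{z,q}-Q$ starts with positive value and slope. By (4), it is convex while positive. Hence $w(t)\ge(z-Z(0))t$. Since $Q(t)=o(t)$ by Lemma S.3, we get $Q^+_{z,q}\to+\infty$. If both inequalities are reversed, the same argument gives escape to $-\infty$. Therefore

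$$Z(0)<z\ \text{ implies }\ \Theta(z)\le Q(0),\qquad Z(0)>z\ \text{ implies }\ \Theta(z)\ge Q(0).\tag{15}$$

The pair $(-Z(-t),Q(-t))$ is the tempered solution for $(a,b,B(-\,\cdot))$. This proves symmetry. Let $\Theta^\flat$ be the threshold built from $(B(-t))_{t\ge0}$. It is an independent copy of $\Theta$. Applying (15) in both time directions gives

$$\{Z(0)<z\}\subset\{\Theta(z)\le\Theta^\flat(-z)\},\qquad\{Z(0)>z\}\subset\{\Theta(z)\ge\Theta^\flat(-z)\}.$$

Ties between the thresholds have probability zero. The right side of (6) equals $F(z)=\mathbb P(\Theta(z)\le\Theta^\flat(-z))$, so

$$\mathbb P(Z(0)<z)\le F(z)\le\mathbb P(Z(0)\le z).$$

The function $F$ is continuous because $H$ is continuous and there are no ties. This proves (6) and the continuity of the law.

*The upper tail bound.* Let $\varphi_z(t)=(z-at_+-bt_-)_+$. Then $\int\varphi_z^2=\omega z^3$, where $\omega=(1/a+1/b)/3$. Fix $\varepsilon\in(0,1)$ and put $M=\omega/\varepsilon^2$.

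On $\{Z(0)>z\}$, let $I$ be the component of $\{Z>\varepsilon z\}$ containing zero. By (14), $I\subset[-2Mz,2Mz]$ outside an event of probability at most $4e^{-\omega z^3/2}$. For $\varphi=(Z-\varepsilon z)1_I$, equation (3) gives

$$\int\varphi\,dB=\int\varphi Z+\int_IV(Q)\ge\int\varphi^2 .$$

Also $\varphi\ge\varphi_{(1-\varepsilon)z}$. It follows that

$$\sup_\psi\frac{\int\psi\,dB}{(\int\psi^2)^{1/2}}\ge\{\omega(1-\varepsilon)^3z^3\}^{1/2},$$

where $\psi$ ranges over the $(a+b)$-Lipschitz functions that are supported in $[-2Mz,2Mz]$ and dominate $\varphi_{(1-\varepsilon)z}$.

This is an almost surely finite supremum of standard normal variables. By scaling, its law does not depend on $z$. Borell's inequality bounds its tail at large $u$ by $e^{-(u-C_\varepsilon)^2/2}$. Letting $z\to\infty$ and then $\varepsilon\to0$ gives the upper bound in (7).

*The lower tail bound.* In the reference experiment, replace $m$ by $m+h\varphi_{z+s}(\cdot/h)$, which is still $L$-Lipschitz. By Lemma S.2, there is a constant $s$, depending only on $L$, such that $\{\hat m(0)\ge hz\}$ has probability at least $1/2$ under this alternative for large $n$.

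The squared Euclidean distance between the two mean vectors tends to $\omega(z+s)^3$. The Neyman–Pearson lemma therefore gives

$$\mathbb P(Z(0)\ge z)\ge1-\Phi\big(\{\omega(z+s)^3\}^{1/2}\big),$$

where $\Phi$ is the standard normal distribution function. ∎

### A.2. Proof of Theorem 3.2

By (7), $Z(0)$ has all moments. Let $T$ be the first nonnegative zero of $Q$. If $T\ge t$, then $(a\wedge b)t\le|Z(0)|+|Z(t)|$, so $T$ has all moments. The bound

$$|Q(0)|\le T\{|Z(0)|+(a+b)T\}+\sup_{[0,T]}|B|$$

shows that $Q(0)$ does too.

Call a pair of continuous processes $(\tilde Z,\tilde Q)$ admissible if it satisfies (3), has finite second moments, and is a measurable function of $B$ that commutes with time shifts. Define

$$\mathcal E(\tilde Z,\tilde Q)=\mathbb E\big[\tfrac12\tilde Z(0)^2+V(\tilde Q(0))\big].$$

Related energies are studied by Lifshits and Setterqvist (2015) and Kabluchko and Lifshits (2017).

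Put $w=\tilde Q-Q$, so that $w'=\tilde Z-Z$. Convexity and stationarity give

$$\mathcal E(\tilde Z,\tilde Q)-\mathcal E(Z,Q)\ge\mathbb E\int_0^1(Zw'+Z'w)=\mathbb E[Z(1)w(1)-Z(0)w(0)]=0.$$

Take as competitor the tempered solution for $(ca,cb,B)$. By (13) with $\alpha=c^{1/3}$ and $\vartheta=c^{-2/3}$, its energy is

$$\tfrac12c^{2/3}\kappa(a,b)+c^{-1/3}\,\mathbb EV(Q(0)).$$

This is minimal at $c=1$. Differentiating there yields

$$\mathbb EV(Q(0))=\kappa(a,b),\qquad \tfrac32\kappa(a,b)=\min\mathcal E.\tag{16}$$

By (3),

$$\int_0^1Z\,dB=\int_0^1Z^2-[ZQ]_0^1+\int_0^1V(Q).$$

Taking expectations proves (8). By (13), the identities $\mathbb EV(Q(0))=\mathbb EZ(0)^2$ and $\mathbb E\int_0^1Z\,dB=2\mathbb EZ(0)^2$ hold at every noise level.

The admissible class does not depend on $(a,b)$, and $\mathcal E$ is affine and nondecreasing in $(a,b)$. Thus (16) gives concavity and monotonicity. Homogeneity follows from (13), and symmetry from changing all signs. If $\kappa$ were zero, then $Z=Q=0$ by (16), contradicting (3).

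Finally, let $k_u(t)=e^{-|t|/u}/(2u)$, and take $\tilde Q=k_u*B-B$ and $\tilde Z=(k_u*B)'$. These processes are centered Gaussian with variances $u/4$ and $1/(4u)$, respectively. For $a=b=1$, their energy is $1/(8u)+\sqrt{u/(2\pi)}$. Its minimum over $u$ is $\frac32(8\pi)^{-1/3}$. ∎

### A.3. Proof of Theorem 4.1

Condition on the design sequence. By the Dvoretzky–Kiefer–Wolfowitz inequality and Borel–Cantelli, its empirical distribution function almost surely has uniform error $o(h)$. Hence the design condition of Lemma S.4 holds at every interior point. That lemma and (13) prove (a).

For (b), define

$$U_n(x)=\sum_{x<\gamma_i\le x+h}e_j(\gamma_i)e_l(\gamma_i),\qquad \bar U_n(x)=\sum_{x<\gamma_i\le x+h}v_{ij}e_l(\gamma_i).$$

The two statistics in (b) are exactly the integrals of $U_n$ and $\bar U_n$ over $[-h,1]$.

Every subinterval of $[0,1]$ of length $h$ contains between $cnh$ and $Cnh$ design points. Since $e_j$ is $2L_j$-Lipschitz, Lemma S.2 shows that $h^{-1}\sup_{[x,x+h]}|e_j|$ has sub-Gaussian tails, uniformly in $x$ and large $n$. Near an endpoint, apply the lemma at the nearest point of $[h,1-h]$. Summation by parts and Doob's inequality then bound the fourth moments of $U_n(x)$ and $\bar U_n(x)$ uniformly.

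For almost every $x$, Lemma S.4 gives

$$U_n(x)\Rightarrow f(x)\int_0^1Z_jZ_l,\qquad \bar U_n(x)\Rightarrow f(x)\int_0^1Z_l\,dB_j,$$

where the driving covariance is now $\Sigma/f(x)$. For the second limit, integrate by parts: the noise converges uniformly, while the derivatives of the rescaled errors are bounded and converge weakly.

By stationarity and (13), the first limit has mean $f(x)^{1/3}\mathbb E[Z_{j,x}(0)Z_{l,x}(0)]$. For the second, write $B_j=(\Sigma_{jl}/\Sigma_{ll})B_l+B^\perp$. The process $B^\perp$ is centered and independent of $Z_l$. By (8), the mean is therefore

$$2(\Sigma_{jl}/\Sigma_{ll})f(x)^{1/3}\,\mathbb EZ_{l,x}(0)^2.$$

The limits at distinct points are independent. By uniform integrability, the means converge and the covariances at distinct points tend to zero. Dominated convergence now shows that both integrals converge in conditional $L^2$ to the stated constants. ∎

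### A.4. Proof of Theorem 4.2

*Uniform bounds.* Convexity of the Lipschitz class gives $|e_j|_n^2\le\langle v_j,e_j\rangle_n$. If $|e_j|_n>r$, then $\varphi=re_j/|e_j|_n$ is $2\bar L$-Lipschitz, has norm $r$, and satisfies $\langle v_j,\varphi\rangle_n\ge r^2$.

Apply Lemma S.6 with $r=Mh$, where $M$ is a large constant, and $s=n^{1/6}$. Since $\log p=o(n^{1/3})$, a union bound gives

$$\max_j|e_j|_n=O_P(h),\qquad\max_{j,l}|\langle v_j,e_l\rangle_n|=O_P(h^2),\tag{17}$$

with indices ranging over $\{g,0,\dots,p\}$.

*The Lasso on its support.* We use the primal-dual witness argument [Wainwright (2009)]. For inputs $(u,w)$, put $G=w^Tw/n$ and $\zeta=w^T(u-w\beta^*)/n$. In case (ii), suppose that $\max_{j\le p,\,l\in J}|G_{jl}-\Sigma_{jl}|=o_P(1)$ and $|\zeta|_\infty=o_P(\lambda)$. Consider the vector supported on $J$ with entries

$$\beta_J^*+G_{JJ}^{-1}(\zeta_J-\lambda\operatorname{sign}\beta_J^*).\tag{18}$$

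With probability tending to one it has the signs of $\beta^*$. Its gradient coordinates outside $J$ are at most $(1-\phi+o_P(1))\lambda$ in absolute value. It is therefore the unique Lasso solution. In case (i), (18) is the least squares formula.

Bernstein's inequality verifies these hypotheses for the oracle, whose score is $\zeta^\circ=v^T\eta/n$. By (17), the Gram matrix and score $\hat\zeta$ for $\hat\beta$ differ from the oracle ones by $O_P(h^2)$, uniformly over entries. So (18) applies to both, and

$$(\hat\beta-\beta^\circ)_J=\Sigma_{JJ}^{-1}(\hat\zeta-\zeta^\circ)_J+o_P(h^2).\tag{19}$$

*Proof of (10).* Theorem 4.1 gives

$$h^{-2}\{\langle\hat v_j,\hat v_l\rangle_n-\langle v_j,v_l\rangle_n\}\to R_{jl}-2\Sigma_{jl}(r_j+r_l).$$

Since $\Sigma_{j0}=\sum_{l\in J}\Sigma_{jl}\beta_l^*$ for $j\in J$, it follows that

$$h^{-2}(\hat\zeta_j-\zeta_j^\circ)\to R_{j0}-\sum_{l\in J}R_{jl}\beta_l^*+2\sum_{l\in J}\Sigma_{jl}(r_l-r_0)\beta_l^*.$$

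Substitution in (19) proves (10).

*Proof of (11).* Put $\Delta=\hat\beta-\beta^*$. By (18), $|\Delta|_1=o_P(h)$. Define

$$\psi=\hat g-\hat m_g+\sum_{l\in J}\Delta_l\hat m_l .$$

By Lemma S.1, $|\hat g-\hat m_g|_n\le|X\Delta|_n$, so $|\psi|_n=o_P(h)$. Also, $\psi$ is $3\bar L$-Lipschitz with probability tending to one.

The response in the refit equals $\hat v\beta^*+\eta-e_g-\psi$. Its score $\tilde\zeta$ thus satisfies

$$\tilde\zeta_j-\zeta_j^\circ=-\langle e_j,\eta\rangle_n-\langle v_j,e_g\rangle_n+\langle e_j,e_g\rangle_n-\langle v_j,\psi\rangle_n+\langle e_j,\psi\rangle_n .$$

The union bound behind (17) makes this $O_P(h^2)$ uniformly in $j$. Hence (19) also holds for $\tilde\beta$ and $\tilde\zeta$.

For $j\in J$, model (1) gives $\Sigma_{jg}=0$, and so $R_{jg}=0$. The first three terms are $o_P(h^2)$ by Theorem 4.1. The fourth is $o_P(h^2)$ by Lemma S.6 with $r=o(h)$ and $s=\log n$. The fifth is $o_P(h^2)$ by Cauchy–Schwarz. ∎

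### A.5. Proof of Corollary 4.1

Since $\int f^{1/3}\le1$, equation (9) and Theorem 3.2 give $R_{jj}\le(\Sigma_{jj}\bar L)^{2/3}$.

Let $\rho$ be the correlation matrix of $\Sigma_{JJ}$, so that $\|\rho\|_2\le K^2$. Expand the centered variable $Z_{j,x}(0)$ in the Wiener chaos of $B_j/\sqrt{\Sigma_{jj}}$, with kernels $k_{jq}$. Then

$$\mathbb E[Z_{j,x}(0)Z_{l,x}(0)]=\sum_{q\ge1}q!\,\rho_{jl}^q\langle k_{jq},k_{lq}\rangle_{L^2}.$$

By the Schur product theorem, every entrywise power of $\rho$ has spectral norm at most $\|\rho\|_2$. Consequently $\|R_{JJ}\|_2\le K^2\max_{j\in J}R_{jj}\le C_K$, which bounds $\|A\|_2$.

Next,

$$\delta^*-A\beta_J^*=\Sigma_{JJ}^{-1}R_{J0}-2r_0\beta_J^*.$$

Since $R$ is positive semidefinite, $|R_{J0}|_2^2\le R_{00}\|R_{JJ}\|_2\le C_K\Sigma_{00}^{2/3}$. Also $r_0\le C_K\Sigma_{00}^{-1/3}$. The second bound now follows from $|\beta^*|_2^2/K\le\Sigma_{00}\le K(1+|\beta^*|_2^2)$. If $\Sigma_{JJ}$ is diagonal, so is $R_{JJ}$, which gives the last claim. ∎

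### A.6. Proof of Theorem 4.3

We first use Assouad's hypercube to find a function at which the fit is biased. Fix a nonzero $1$-Lipschitz function $\psi$ supported in $[0,1]$ with $\int\psi=0$. Let $M=\lceil1/(\varepsilon h)\rceil$, and put

$$\psi_u(x)=\psi(Mx-u)/M,\qquad\mu_\omega=\sum_{u=0}^{M-1}\omega_u\psi_u,\qquad\omega\in\{-1,1\}^M .$$

Because $\psi_u$ has integral zero, the coefficient $c_u(\varphi)=\int\varphi\psi_u/\int\psi_u^2$ of any $1$-Lipschitz $\varphi$ satisfies $|c_u(\varphi)|\le C_\psi$.

Flipping $\omega_u$ changes the law of $(\gamma_i,X_{i1})_{i\le n}$ by Kullback–Leibler divergence $2n\int\psi_u^2\le2\varepsilon^3\int\psi^2$. For uniform $\omega$ and a small fixed $\varepsilon$, Pinsker's inequality gives $\mathbb E[\omega_uc_u(\hat m_1)]\le1/2$. Hence some $\mu_n=\mu_\omega$ satisfies $\mathbb ET(\hat m_1)\le1/2$, where

$$T(\varphi)=\frac{\int\varphi\mu_n}{\int\mu_n^2}=\frac1M\sum_u\omega_uc_u(\varphi).$$

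Let $\bar m,\bar e,\bar v$ be the averages of $\hat m_j,e_j,v_j$ over $j=1,\dots,k$. Then $\mathbb ET(\bar m)\le1/2$ and $T(\bar m)\ge-C_\psi$. By Markov's inequality, $T(\bar m)\le3/4$ with probability at least a universal $c_1>0$. On this event $T(\bar e)\le-1/4$, so

$$\int_0^1\bar e^2\ge\frac1{16}\int\mu_n^2\ge c_2h^2.$$

Integration by parts against the empirical distribution function gives $\big||\bar e|_n^2-\int_0^1\bar e^2\big|=O_P(n^{-1/2})(\int_0^1\bar e^2)^{1/2}$. Thus $|\bar e|_n^2\ge c_2h^2/2$ with probability at least $c_1-o(1)$.

Now

$$\frac1k\sum_{j=1}^k(\hat\zeta_j-\zeta_j^\circ)=-k|\bar e|_n^2+k\langle\bar v,\bar e\rangle_n-\langle\bar e,\eta\rangle_n-\langle\bar v-\bar e,e_0\rangle_n .$$

Apply Lemma S.6 with $s=\log n$, as in the proof of (17). With probability tending to one, $|\bar e|_n\le Ch$ and $|e_0|_n\le Ck^{1/3}h$, where $C$ is universal. Since $\bar v$ has sub-Gaussian parameter $k^{-1/2}$, the same lemma and Cauchy–Schwarz bound the last three terms by $C\sqrt k\,h^2$.

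For large $k$, we conclude that $|\hat\zeta-\zeta^\circ|_2\ge c_2k^{3/2}h^2/4$ with probability at least $c_1-o(1)$. Equation (19) uses only the uniform bounds (17), so it applies here and completes the proof. ∎

### A.7. Proof of Theorem 5.1

By (12), $Y_i-X_i\hat\beta=g(\hat\gamma_i)+\eta_i+o_P(h)$ uniformly in $i$. By the sup-norm contraction in Lemma S.1, dropping the remainder changes $\hat g$ by $o_P(h)$.

Condition on all the triples $(W_i,X_i,Y_{1i})$. The design $(\hat\gamma_i)$ is then fixed, and the $\eta_i$ are independent and centered.

Fix $s<t$ and a small $\varepsilon>0$. With probability tending to one, the number of $\hat\gamma_i$ in $(x+sh,x+th]$ lies between the numbers of $\gamma_i$ in that interval shrunk and enlarged by $\varepsilon h$. Divided by $nh$, it therefore tends to $f(x)(t-s)$ in probability. The corresponding error variances tend uniformly to $\sigma^2(x)$.

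Every subsequence has a further subsequence along which these convergences hold almost surely. Lemma S.4 and (13) give the result. ∎

## APPENDIX S: TECHNICAL LEMMAS

The design is nonrandom in this appendix. For $\hat m=\Pi_Ly$, put

$$S(x)=\sum_{\gamma_i\le x}\{\hat m(\gamma_i)-y_i\}.$$

**LEMMA S.1.** *The function $S$ vanishes outside $[\min_i\gamma_i,\max_i\gamma_i)$, and $\hat m'=L\operatorname{sign}S$ almost everywhere on $\{S\ne0\}$. The map $\Pi_L$ is nonexpansive in both $|\cdot|_n$ and the sup norm.*

*Proof.* Adding a constant preserves feasibility, so the residuals sum to zero. If the slope on a gap between design points is below $L$, we may raise all fitted values to its right. Optimality then forces $S\le0$ on that gap. The other sign is symmetric.

Projection on a convex set is nonexpansive in $|\cdot|_n$. For the sup norm, let $y\le y'$ have fits $\varphi,\varphi'$, and put $u=(\varphi-\varphi')_+$. Both $\varphi-u$ and $\varphi'+u$ are feasible. Adding the two variational inequalities gives $\langle y'-y,u\rangle_n+|u|_n^2\le0$, so $u=0$ at the design points. Thus $\Pi_L$ preserves order. It also commutes with adding constants, which proves the claim. ∎

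**LEMMA S.2.** *Let $y_i=m(\gamma_i)+v_i$, where $m$ is $L$-Lipschitz and the $v_i$ are independent, centered and sub-Gaussian with parameter $\bar\sigma$. Put $e=\hat m-m$. For $s,\ell>0$ and $M=N((x-\ell,x])\wedge N((x,x+\ell])$,*

$$\mathbb P\big(e\ge s\text{ on }[x-\ell,x+\ell]\big)\le2\exp\{-Ms^2/(2\bar\sigma^2)\}.$$

*The same bound holds for $-e$.*

*Proof.* Suppose that the event occurs and $S(x)\ge0$. Let $x'$ be the first point of $[x+\ell,\infty)$ with $S(x')\le0$. By Lemma S.1, $e$ is nondecreasing on $[x+\ell,x']$. Hence $e\ge s$ on $[x,x']$, and

$$\sum_{x<\gamma_i\le x'}v_i=\sum_{x<\gamma_i\le x'}e(\gamma_i)-S(x')+S(x)\ge sN((x,x']).$$

If $S(x)<0$, argue to the left instead. In either case, for some $k\ge M$, the first $k$ errors on one side of $x$ have a sum $T_k\ge sk$. On each side, $\exp\{sT_k/\bar\sigma^2-ks^2/(2\bar\sigma^2)\}$ is a supermartingale. The maximal inequality gives the bound. ∎

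**LEMMA S.3.** *If $B(t)=o(|t|)$, there is at most one tempered solution, and it satisfies $Q(t)=o(|t|)$. Where it exists, it is a Borel function of $B$.*

*Proof.* Between zeros of $Q$, the function $Z$ is linear with absolute slope at least $a\wedge b$. Temperedness therefore forces a zero of $Q$ within distance $|t|^{1/2}$ of $t$ when $|t|$ is large. Equation (3) then gives $Q(t)=o(|t|)$.

For two tempered solutions, put $w=Q_1-Q_2$. Then $w'=Z_1-Z_2$, and $ww''\ge0$ almost everywhere by (4). Thus $|w|$ is convex. It is also $o(|t|)$, so $w$ is a constant $c$ and $Z_1=Z_2$.

Suppose $c>0$. Both $Q_1$ and $Q_2$ have zeros, so $Q_2<0<Q_1$ on some interval. There (4) requires the common slope to equal both $b$ and $-a$, which is impossible. The case $c<0$ is symmetric.

Conditions (3)–(4) are closed under locally uniform convergence, and the growth conditions are Borel. The solution map thus has a Borel graph, and it is Borel by the Lusin–Souslin theorem. ∎

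**LEMMA S.4.** *For finitely many $j$, let $y_{ij}=m_j(\gamma_i)+v_{ij}$, where each $m_j$ is fixed, $L_j$-Lipschitz and differentiable at $x$. Let the error vectors be independent and centered, with uniformly sub-Gaussian coordinates. Suppose that their covariances tend to $\Sigma$, uniformly over $|\gamma_i-x|\le Th$ for each $T$. Suppose also that, for some $f_0>0$,*

$$N((x+sh,x+th])/(nh)\to f_0(t-s)\qquad\text{for all }s<t.$$

*Define, with the usual sign convention for $t<0$,*

$$Z_{nj}(t)=\frac{e_j(x+ht)}h,\qquad B_{nj}(t)=\frac1{nh^2f_0}\sum_{x<\gamma_i\le x+ht}v_{ij}.$$

*Then $(Z_{nj},B_{nj})_j\Rightarrow(Z_j,B_j)_j$ locally uniformly, where $(B_j)$ is a Brownian motion with covariance $\Sigma/f_0$. If $|m_j'(x)|<L_j$, then $Z_j$ is the tempered solution for $(L_j+m_j'(x),L_j-m_j'(x),B_j)$. Otherwise $Z_j=0$. The convergence holds jointly at distinct points $x$, with independent limits.*

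*Proof.* The noise processes converge by the functional central limit theorem, with independent limits at distinct points. Drop the index $j$, and put $a=L+m'(x)$ and $b=L-m'(x)$.

The function $Z_n$ is $2L$-Lipschitz. Lemma S.2 with $\ell=h$ gives

$$\limsup_n\mathbb P(|Z_n(t)|>s)\le4e^{-c(s-2L)^2}\qquad(s>2L),$$

with $c$ independent of $t$. Thus $(Z_n)$ is tight. By Borel–Cantelli, every subsequential limit $Z$ is $O(\sqrt{\log|t|})$ at infinity. Differentiability of $m$ at $x$ gives $-a\le Z'\le b$.

Suppose $ab>0$, and put $Q_n(t)=S(x+ht)/(nh^2f_0)$. Pass to a further subsequence and a Skorokhod representation on which $Q_n(0)$ also converges in $[-\infty,\infty]$. The design condition gives, locally uniformly,

$$Q_n(t)-Q_n(0)\to\int_0^tZ-B(t).$$

If $Q_n(0)\to+\infty$, Lemma S.1 gives $Z(t)=Z(0)+bt$, contradicting the growth bound. The limit $-\infty$ is excluded in the same way. Hence $Q_n\to Q$ locally uniformly, and (3) holds. Lemma S.1 gives (4) on every compact interval where $Q$ has no zero. By Lemma S.3, the limit is a determined function of the noise, so the whole sequence converges jointly.

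If $ab=0$, then $Z$ is monotone. If $Z(t)>s>0$, then $Z>s$ on a half-line with endpoint $t$, whose direction is nonrandom. By Lemma S.2, this event has probability at most $2e^{-c\ell s^2}$ for every $\ell$, and so it is null. The same holds for $-Z$. Hence $Z=0$. ∎

**LEMMA S.5.** *Let $B$ be a standard Brownian motion. From each $(z,q)$, the system (3)–(4) on $[0,\infty)$ has a maximal solution $Q^+_{z,q}$, which is nondecreasing in $q$. For fixed $(z,q)$, almost surely it is the only solution, satisfies (5), and tends to $+\infty$ or $-\infty$. The function $H$ is continuous, and $H(z,\cdot)$ is a distribution function.*

*Proof.* Let $s^+$ and $s^-$ be the right and left derivatives of $V$. The maps

$$Q\mapsto q+zt+\int_0^t(t-u)s^\pm(Q(u))\,du-B(t)$$

preserve order. Iterate the first from $q+zt+bt^2/2-B$ and the second from $q+zt-at^2/2-B$. Monotone convergence gives adapted solutions $Q^+\ge Q^-$. They enclose every solution and are nondecreasing in $q$.

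The drifts are bounded on bounded time intervals. By Girsanov's theorem, the law of $Q^\pm$ on $[0,T]$ has density

$$\exp\Big(\int_0^TZ^\pm dQ-\frac12\int_0^T(Z^\pm)^2dt\Big),\qquad Z^\pm(t)=z+\int_0^ts^\pm(Q),$$

with respect to Wiener measure started at $q$. A Brownian path spends zero time at zero, so the two densities agree. Ordered processes with the same law coincide. This proves uniqueness and (5).

*Escape.* If the zeros of $Q$ are bounded, then $Q\to\pm\infty$ quadratically. Let $T$ be a stopping time with $Q(T)=0$, and suppose $Z(T)\ge0$. For a large constant $M$, consider the event

$$B(T+1)-B(T)\le-M,\qquad B(T+1+u)-B(T+1)\le1+u\quad\text{for all }u\ge0.$$

It has a fixed positive conditional probability. On this event, as long as $Q$ remains positive after $T+1$,

$$Q(T+1+u)\ge M-a-au+bu^2/2-1-u>0.$$

So $Q$ escapes. The case $Z(T)<0$ is symmetric. Applying this at the first zero after each integer, Lévy's zero-one law shows that escape is almost sure.

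*Continuity.* Let $(z_k,q_k)\to(z,q)$. By Arzelà–Ascoli and uniqueness, the corresponding solutions almost surely converge locally uniformly. If the limit escapes upward, then for some large $T$,

$$Z(T)>1,\qquad Q(T)>\sup_{u\ge0}\{B(T+u)-B(T)-u\},$$

because the supremum is $o(T)$. These strict inequalities hold for large $k$ as well, and they force $Q$ to remain positive after $T$. Downward escape is equally stable. Bounded convergence gives the continuity of $H$.

Finally, almost surely $q+zt+bt^2/2-B(t)>0$ for all $t\ge0$ once $q$ is large. Hence $H(z,q)\to1$ as $q\to\infty$. Similarly, $H(z,q)\to0$ as $q\to-\infty$. ∎

**LEMMA S.6.** *Let the design lie in $[0,1]$, and let $u_1,\dots,u_n$ be independent, centered and sub-Gaussian with parameter $\sigma$. For $\Lambda,r>0$ and $s\ge1$, with probability at least $1-2e^{-s^2}$,*

$$\sup\{|\langle u,\varphi\rangle_n|:\varphi\text{ is }\Lambda\text{-Lipschitz},\ |\varphi|_n\le r\}\le\frac{C\sigma}{\sqrt n}\big(\sqrt{\Lambda r}+rs\big),$$

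*where $C$ is universal.*

*Proof.* This is the standard local complexity bound. Separating the empirical mean of $\varphi$ shows that the class has $\varepsilon$-entropy at most $C\Lambda/\varepsilon+\log(1+Cr/\varepsilon)$ in $|\cdot|_n$. Its entropy integral is at most $C(\sqrt{\Lambda r}+r)$, and its diameter is at most $2r$. Apply the tail form of Dudley's inequality [Vershynin (2018), Theorem 8.1.6]. ∎
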